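# Linear Arrangements over Many Partitions and Probabilistic Branching Programs with Many Variable Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forster, Krause, Lokam, Mubarakzjanov, Schmitt, and Simon [12] proved exponential lower bounds for probabilistic OBDD's with unbounded error. Their argument needs one partition of the variables that suits every computation path. In this paper, we prove lower bounds in situations where no such partition exists. We first extend Forster's theorem from matrices to tensors: a sign tensor of small multiparty discrepancy is not the sign pattern of any real tensor of small partition rank. We then study unbounded-error read-once programs that use $t$ variable orders. For the shifted inner product, we show that the minimal size is $2^{\Theta(n/t+\log n)}$, exactly as for deterministic programs. The standard reduction to a single partition already fails at $t=\Theta(\log n)$. The lower bound extends to programs with $t$ read-$k$-times query sequences. Finally, we let the orders depend on the input in an arbitrary way. If each input is read in at most $t$ orders, then the trace of the inverse in $\mathbb F_{2^n}$ requires size $2^{\Omega(n/t^3)}$. Already for $t=1$, this model contains all probabilistic OBDD's and all deterministic read-once programs.

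## 1 Introduction

A probabilistic computation has *unbounded error* if it is only required to be correct with probability greater than $1/2$. Its advantage may be arbitrarily small, so a lower bound has to exclude every real function with the right sign pattern. For two processors and a fixed partition of the input, Paturi and Simon [17] showed that the relevant quantity is the *minimal dimension*, or sign-rank, of the communication matrix. Forster [11] bounded this quantity in terms of the operator norm.

The main problem of this paper is what happens when the partition is not fixed. Suppose that
$$\operatorname{sign}(F_1+\cdots+F_t)=f,\tag{1}$$
where each $F_i$ has small rank with respect to its own partition of the variables. The sum may have nearly full rank with respect to every partition. The summands may also be huge and nearly cancel, so $f$ need not visibly correlate with any of them. Representations of the form (1) arise whenever a branching program uses its random choices to decide which variable to read next.

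We briefly describe earlier work. Forster et al. [12] applied Forster's bound to probabilistic OBDD's and to programs that repeat one order $k$ times, and they announced an extension to weakly ordered programs. The spectral method has since been developed much further for a fixed partition; see Razborov and Sherstov [18] and the overview by Bun and Juvekar [7]. For $t$ orders, one can use the lemma of Alon and Maass [2] to find two sets of variables that are separated by all orders at once. These sets have size $n/2^{O(t)}$, so this route ends at $t=\Theta(\log n)$.

Much more is known for other modes of acceptance. Many partitions can be handled for nondeterministic computations [5, 6, 10] and for computations with bounded error [4, 19, 21], because there one may examine one rectangle at a time. For the exact computation of polynomials, sums of ordered programs are treated in [9]. Those rank arguments use the values of the polynomial, and not only its signs.

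Our first result (Theorem 6) is a version of Forster's theorem for tensors. If a Boolean function of $k+1$ arguments has multiparty discrepancy $\delta$, then every real tensor with the same signs has partition rank at least $\delta^{-1/(24k^2)}/(12k)$. The theorem even allows the two factors of a term to overlap. It therefore applies to certain unbounded-error protocols in the number-on-the-forehead model.

Next, we determine how the size of a read-once program trades off against its number of orders (Theorem 8 and Corollary 10). For the shifted inner product, the minimal size with $t\le n$ orders is $2^{\Theta(n/t+\log n)}$. Thus the lower bound is exponential for $t=n^{1-\epsilon}$, and polynomial size is possible if and only if $t=\Omega(n/\log n)$. For every fixed $k$, we also obtain exponential bounds for programs with $n^{(1-\epsilon)/k}$ arbitrary read-$k$-times query sequences.

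Our third result (Theorem 11) concerns read-once programs that may contain exponentially many orders. We only assume that each *single input* is read in at most $t$ orders. For $t=1$, this includes the probabilistic version of the graph-driven programs of [13, 20], with no bound on the size of the ordering graph. We prove the lower bound $2^{n/(64t^3)-2}$ for an explicit function. To our knowledge, these are the first exponential lower bounds for unbounded-error branching programs with polynomially many unrelated orders.

We do not settle the case of read-once programs with no restriction on $t$. A superpolynomial bound there would imply one for syntactically multilinear algebraic branching programs over $\mathbb R$. See [1, 22] for nearly quadratic bounds on that model and on its analogue modulo 2.

## 2 Definitions and Notations

We identify a function of two arguments with its matrix. Logarithms are to base 2, and $[K]=\{1,\dots,K\}$.

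**Minimal Dimension and Bias** The *minimal dimension* $d(M)$ of $M\in\{-1,+1\}^{X\times Y}$ is the least $d$ for which there are vectors $u_x,v_y\in\mathbb R^d$ with $M_{x,y}\langle u_x,v_y\rangle>0$ for all $x,y$. Equivalently, it is the least rank of a real matrix with sign pattern $M$. Clearly $d(M)\le|X|$. The *bias* of a nonempty set $E\subseteq X$ of rows is
$$\beta(E):=\mathbb E_{y\in Y}\prod_{x\in E}M_{x,y},$$
where $y$ is uniformly distributed.

**Tensors and Discrepancy** Consider functions on $X_1\times\cdots\times X_k\times Y$, where all sets are finite and $k\ge1$. A *term* is a product $g\cdot h$ of two real functions such that $g$ does not depend on $y$ and, for some $i$, $h$ does not depend on $x_i$. The index $i$ may vary from term to term. For a $\pm1$-valued function $f$, let $r(f)$ be the least number of terms whose sum has sign $f$ everywhere. For $k=1$ we have $r(f)=d(f)$.

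The *partition rank* of a tensor [15] is the least number of summands of the following form that add up to it: split the arguments into two nonempty groups, and multiply a function of one group by a function of the other. Each such product is a term. Hence every tensor with sign pattern $f$ has partition rank at least $r(f)$.

The *discrepancy* of $f$ is
$$\operatorname{disc}(f):=\max\bigl|\mathbb E[f\cdot\varphi_0\varphi_1\cdots\varphi_k]\bigr|.$$
Here the input is uniform, the $\varphi_j$ take values in $[-1,1]$, $\varphi_0$ does not depend on $y$, and $\varphi_i$ does not depend on $x_i$. This is at most $2^{k+1}$ times the discrepancy over cylinder intersections of Babai, Nisan, and Szegedy [3].

**Probabilistic Branching Programs** A *program* $G$ consists of layers $V_0,\dots,V_L$ of nodes and a start distribution on $V_0$. The last layer consists of two sinks, labeled $-1$ and $+1$. Every other node is labeled by a Boolean variable. It carries two distributions on the next layer, one for each value of that variable. Nodes in the same layer may have different labels.

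A *path* starts in the support of the start distribution and uses transitions that have positive probability for at least one value of the variable read. We assume that every node lies on a path. A path is *consistent* with an input $z$ if it has positive probability on $z$. The *query sequence* of a path to a sink is the list of variables it reads. The *size* of $G$ is its number of nodes.

Let $\varepsilon_G(z)$ be the expected label of the sink reached on input $z$. We say that $G$ *realizes* $f$ if $f(z)\varepsilon_G(z)>0$ for all $z$. The program is *read-once* if every query sequence contains every variable exactly once. Its query sequences are then called *orders*. The probabilistic OBDD's of [12] are read-once programs with one order. A deterministic program that reads each variable at most once can be brought into our form by inserting dummy nodes, at the cost of a factor $O(n)$ in size.

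## 3 Bounds on the Minimal Dimension

Subsection 3.1 recalls what we need from [11]. The other two subsections give two ways of dealing with sums of the form (1).

### 3.1 Known Bounds

**Theorem 1 (Forster [11]).** *Let $M\in\{-1,+1\}^{X\times Y}$ and $d=d(M)$. Then $M$ has a $d$-dimensional realization in which all $u_x$ are unit vectors and*
$$\sum_{x\in X}u_xu_x^\top=\frac{|X|}{d}I_d.$$

**Theorem 2 (Forster [11]).** *Every $M\in\{-1,+1\}^{X\times Y}$ satisfies $d(M)\ge\sqrt{|X||Y|}/\|M\|$. In particular, the function $\mathrm{ip}_\ell(x,y)=(-1)^{x^\top y}$ on $\{0,1\}^\ell\times\{0,1\}^\ell$ satisfies $d(\mathrm{ip}_\ell)\ge2^{\ell/2}$.*

### 3.2 A Bound for Sums of Arrangements

The first tool applies when each summand has small rank on a block of variables of its own. The proof multiplies dual witnesses, as in the XOR lemma for threshold degree of O'Donnell and Servedio [16].

**Lemma 3.** *Let $M_i\in\{-1,+1\}^{X_i\times Y_i}$ for $i\in[t]$. Let $F_1,\dots,F_t$ be real functions of $(x_1,y_1,\dots,x_t,y_t)$ such that*
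$$\operatorname{sign}(F_1+\cdots+F_t)=\prod_{i=1}^tM_i(x_i,y_i).$$
*View $F_i$ as a matrix whose rows are indexed by $x_i$ and whose columns are indexed by all remaining arguments. Then $\operatorname{rank}(F_i)\ge d(M_i)$ for some $i$.*

*Proof.* Let $U_i\subseteq\mathbb R^{X_i}$ be the column space of $F_i$. Assume that $\dim U_i<d(M_i)$ for all $i$. Then some column $y_i^*$ of $M_i$ is not the sign pattern of any vector in $U_i$. In other words, $U_i$ misses the open orthant given by this column. By the separation theorem, there is a nonzero vector $w_i\perp U_i$ with $w_i(x)M_i(x,y_i^*)\ge0$ for all $x\in X_i$. Consider
$$\sum_{x_1,\dots,x_t}w_1(x_1)\cdots w_t(x_t)\sum_{i=1}^tF_i(x_1,y_1^*,\dots,x_t,y_t^*).$$
The contribution of $F_i$ is zero, as one sees by summing over $x_i$ first. On the other hand, the summand for each $(x_1,\dots,x_t)$ is nonnegative, and it is positive whenever all $w_i(x_i)$ are nonzero. This is a contradiction. □

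### 3.3 A Bound from Higher Moments

When the blocks overlap, we will only know that the sum (1) has rank somewhat below its number $N$ of rows. Theorem 2 cannot detect this: since $\|M\|\ge\sqrt{|Y|}$, it never gives more than $\sqrt N$. The next theorem can. Estimating a projection of a sign vector in the maximum norm is a familiar step in constructions of dual certificates, for example in [8]. Here we combine it with Theorem 1.

**Theorem 4.** *Let $M\in\{-1,+1\}^{X\times Y}$, let $N=|X|$, and let $q\ge2$ be even. Suppose that every nonempty set $E$ of at most $q$ rows satisfies*
$$|\beta(E)|\le\frac1{2N^{q/2+1}}.\tag{2}$$
*Then*
$$d(M)\ge\frac{N^{1-2/q}}{2q}.$$

*Proof.* Let $d=d(M)$, and take $u_x,v_y$ as in Theorem 1. The matrix
$$P_{x,x'}:=\frac dN\langle u_x,u_{x'}\rangle$$
is the orthogonal projection onto $\{(\langle u_x,v\rangle)_{x\in X}:v\in\mathbb R^d\}$. Therefore, for every $x$,
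$$\sum_{x'}P_{x,x'}^2=P_{x,x}=\frac dN\qquad\text{and hence}\qquad\sum_{x'}|P_{x,x'}|\le\sqrt d.\tag{3}$$

Let $\sigma_y$ be column $y$ of $M$, and let $a=(\langle u_x,v_y\rangle)_{x\in X}$. Since $a$ has sign pattern $\sigma_y$ and $Pa=a$,
$$\|a\|_1=\langle\sigma_y,a\rangle=\langle P\sigma_y,a\rangle\le\|P\sigma_y\|_\infty\|a\|_1.$$
Thus $\|P\sigma_y\|_\infty\ge1$ for every $y$. Consequently
$$1\le\sum_{x\in X}\mathbb E_y\bigl[(P\sigma_y)_x^q\bigr].\tag{4}$$

Fix $x$ and expand:
$$\mathbb E_y\bigl[(P\sigma_y)_x^q\bigr]=\sum_{x_1,\dots,x_q}P_{x,x_1}\cdots P_{x,x_q}\;\mathbb E_y\prod_{j=1}^qM_{x_j,y}.$$
First consider the tuples in which every row occurs an even number of times. Each contributes a nonnegative amount, and each is constant on the pairs of some perfect matching of the $q$ positions. There are at most $q^{q/2}$ matchings. By (3), these tuples contribute at most $(qd/N)^{q/2}$ in total.

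For every other tuple, the expectation is the bias of a nonempty set of at most $q$ rows. By (2), (3), and $d\le N$, these tuples contribute at most $d^{q/2}/(2N^{q/2+1})\le1/(2N)$.

Now (4) gives $(qd/N)^{q/2}\ge1/(2N)$. Since $2^{2/q}\le2$, the theorem follows. □

Here is an explicit source of small biases. Identify $\{0,1\}^n$ with $\mathbb F_{2^n}$ by means of any basis, let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, and put $0^{-1}:=0$. Define
$$\mathrm{INV}_n(z):=(-1)^{\operatorname{Tr}(z^{-1})}.$$

**Lemma 5.** *Split the $n$ variables arbitrarily into $\kappa$ row variables and $n-\kappa$ column variables. In the resulting matrix of $\mathrm{INV}_n$, every nonempty set $E$ of rows satisfies $|\beta(E)|\le3|E|\,2^{\kappa-n/2}$.*

This is a consequence of Weil's bound. The proof is given in Appendix A.

## 4 A Lower Bound for Tensors

The main result of this section handles all partitions of $k+1$ arguments simultaneously.

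**Theorem 6.** *Every $f:X_1\times\cdots\times X_k\times Y\to\{-1,+1\}$ satisfies*
$$r(f)\ge\frac1{12k}\operatorname{disc}(f)^{-1/(24k^2)}.$$
*The same bound holds for the partition rank of every real tensor with sign pattern $f$.*

*Proof.* We restrict the first $k$ arguments to a small random box. On this box, a sum of few terms has deficient rank, whereas $f$ satisfies the hypothesis of Theorem 4.

Let $\delta=\operatorname{disc}(f)$ and $K=\lfloor\delta^{-1/(12k^2)}\rfloor$. If $K=1$, the claimed bound is less than 1. So assume $K\ge2$, and put $N=K^k$ and $q=4k$.

For each $i$, draw $x_{i,1},\dots,x_{i,K}\in X_i$ uniformly and independently. For $e\in[K]^k$, write $x_e=(x_{1,e_1},\dots,x_{k,e_k})$. Define $M\in\{-1,+1\}^{[K]^k\times Y}$ by $M_{e,y}=f(x_e,y)$. For a nonempty set $E\subseteq[K]^k$,
$$\mathbb E\bigl[\beta(E)^2\bigr]=\mathbb E\prod_{e\in E}f(x_e,y)f(x_e,y'),\tag{5}$$
where $y$ and $y'$ are independent and uniform.

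Pick $e^*\in E$. Condition on everything except $y$ and the $k$ components of $x_{e^*}$. Apart from $f(x_{e^*},y)$, each factor in (5) is independent of at least one of these $k+1$ variables. Hence (5) is at most $\delta$.

There are at most $N^q$ nonempty sets $E$ with $|E|\le q$. We can therefore fix the samples so that $|\beta(E)|\le N^{q/2}\sqrt\delta$ for all of them. Condition (2) holds, because
$$4N^{2q+2}\le K^{8k^2+2k+2}\le K^{12k^2}\le1/\delta.$$
Theorem 4 gives $d(M)\ge K^{k-1/2}/(8k)$.

Now consider a term $g\cdot h$ in which $h$ does not depend on $x_i$. On the box, each of its columns is the entrywise product of the fixed vector $(g(x_e))_e$ with a vector that does not depend on $e_i$. So the term has rank at most $K^{k-1}$, and $d(M)\le r(f)K^{k-1}$. We conclude that
$$r(f)\ge\frac{\sqrt K}{8k}\ge\frac{\delta^{-1/(24k^2)}}{8\sqrt2\,k}\ge\frac{\delta^{-1/(24k^2)}}{12k}.\qquad\square$$

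Theorem 6 applies to the following two kinds of protocols with private random choices and unbounded error.

- In a *multi-partition protocol*, a partition of the $k+1$ arguments into two nonempty groups is drawn at random. Two processors holding these groups then communicate.
- In a *forehead protocol with a chosen partner*, processor $\Pi_0$ sees everything except $y$, and $\Pi_i$ sees everything except $x_i$. Processor $\Pi_0$ chooses one partner $\Pi_i$, randomly and depending on what it sees. These two then communicate.

The *length* of such a protocol is the logarithm of its number of transcripts. A transcript includes the choice of the partition or the partner.

**Corollary 7.** *A protocol of either kind for $f$ has length at least*
$$\frac{\log(1/\operatorname{disc}(f))}{24k^2}-\log(12k).$$

*Proof.* The probability of a transcript is a product of two factors, each depending on the view of one communicating processor. The expected output given the transcript can be absorbed into the factor of the processor that announces it. Thus each transcript contributes one term to the expected output. □

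For example, for fixed $k$, the generalized inner product of $k+1$ strings of length $n$ has discrepancy $2^{-\Omega(n)}$ [3]. It therefore requires length $\Omega(n)$.

## 5 A Tight Bound for Programs with Many Variable Orders

Let $n$ be a power of 2. For $a,b\in\{0,1\}^{\mathbb Z_n}$ and a shift $h\in\mathbb Z_n$ given in binary, the *shifted inner product* is
$$\mathrm{SIP}_n(a,b,h):=(-1)^{\sum_ia_ib_{i+h}}.$$

**Theorem 8.** *Let $G$ be a program of size $S$ that realizes $\mathrm{SIP}_n$ and has at most $t$ different query sequences. Then the following holds:*

a) *If each sequence contains each variable at least once and at most $k$ times, then $S\ge2^{\ell/(8k)}$ with $\ell=\lfloor n/(64tk^3)^k\rfloor$.*

b) *If each sequence consists of one order repeated $k$ times, then $S\ge2^{\ell/(8k)}$ with $\ell=\lfloor n/(64t)\rfloor$.*

We first assign a block of variables to each sequence. Once $h$ is fixed, we call $a_i$ and $b_{i+h}$ *partners*. A *segment* of a sequence is an interval of consecutive positions.

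**Lemma 9.** *Let $\pi_1,\dots,\pi_t$ be sequences over the $2n$ variables $a_i,b_i$. Suppose that each contains each variable at least once and at most $k$ times. Let $\ell=\lfloor n/(64tk^3)^k\rfloor\ge1$. Then there are a shift $h$, sets $B_1,\dots,B_t$ of $\ell$ variables each, and families $J_i$ of at most $k$ disjoint segments of $\pi_i$ with the following properties, where $C_i$ denotes the set of partners of $B_i$.*

1. *The sets $B_1,C_1,\dots,B_t,C_t$ are pairwise disjoint. Let $Z$ be their union.*
2. *All occurrences in $\pi_i$ of variables from $B_i$ lie in $J_i$.*
3. *At most $\ell/4$ variables from $Z\setminus B_i$ occur in $J_i$.*

*Proof.* Let $m=64tk^3$, so that $m\le n$. Cut each sequence into at most $m$ segments of length at most
$$\lambda:=\lceil2kn/m\rceil\le\frac n{16tk^2}.$$
A segment of length $s$ contains at most $s^2/4\le s\lambda/4$ pairs $(a_i,b_j)$. Over all segments of all sequences, this gives at most $tkn\lambda/2$ pairs. Each pair consists of partners for exactly one shift. We can thus fix $h$ such that at most $tk\lambda$ variables share a segment with their partner in some sequence.

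We choose $B_i$ and $J_i$ for $i=1,\dots,t$ in turn. At step $i$, let $Z_i=\bigcup_{j<i}(B_j\cup C_j)$. Call a segment of $\pi_i$ *crowded* if it contains more than $\ell/(4k)$ variables from $Z_i$. These variables have at most $2t\ell k$ occurrences in $\pi_i$, so at most $8tk^2$ segments are crowded. Discard the following variables:

- (i) those that share a segment with their partner in some sequence;
- (ii) those that occur, or whose partner occurs, in $J_j$ for some $j<i$;
- (iii) those that occur in a crowded segment of $\pi_i$.

This discards at most $tk\lambda+2tk\lambda+8tk^2\lambda\le11tk^2\lambda<n$ variables, so more than $n$ remain. Classify them by the exact set of segments of $\pi_i$ in which they occur. There are at most $m^k$ classes, so one class has at least $\ell$ members. Let $B_i$ consist of $\ell$ of them, and let $J_i$ be their common set of segments. Property 2 holds by construction.

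Every variable of $B_i$ occurs in every segment of $J_i$. By (i), no variable of $C_i$ occurs in $J_i$. In particular, $B_i\cap C_i=\emptyset$. By (ii), both $B_i$ and $C_i$ are disjoint from $Z_i$. This proves Property 1.

For Property 3, rule (iii) shows that $J_i$ contains at most $k\cdot\ell/(4k)=\ell/4$ variables of $Z_i$. We have seen that it contains none of $C_i$. By rule (ii) at the later steps, it contains none of $B_j\cup C_j$ for $j>i$. □

*Proof of Theorem 8.* We may assume that $\ell\ge1$. Let $\pi_1,\dots,\pi_t$ be the query sequences, and let $F_i$ be the contribution to $\varepsilon_G$ of the paths with sequence $\pi_i$. If there are fewer than $t$ sequences, repeat one of them and set the additional $F_i$ to zero. Then $\varepsilon_G=F_1+\cdots+F_t$.

A path has sequence $\pi_i$ exactly if, in each layer, it visits a node with the label prescribed by $\pi_i$. Hence $F_i$ is obtained by deleting all other nodes. What remains is a product of transition matrices, each of which depends on one variable.

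For part a), apply Lemma 9 to the sequences with the bits of $h$ omitted. Fix $h$ as in the lemma, and set all $a$- and $b$-variables outside $Z$ to 0. Write $x_i$ for the values on $B_i$, and $y_i$ for the corresponding values on $C_i$. The resulting subfunction is
$$\prod_{i=1}^t\mathrm{ip}_\ell(x_i,y_i).$$

Group the paths contributing to $F_i$ by the tuple $\tau$ of nodes at which they enter and leave the segments of $J_i$. There are at most $S^{2k}$ such tuples, and
$$F_i=\sum_\tau g_\tau\,g'_\tau.$$
Here $g_\tau$ accounts for the transitions inside $J_i$, and $g'_\tau$ accounts for everything else. By Property 2, $g'_\tau$ does not depend on $x_i$. By Property 3, $g_\tau$ depends only on $x_i$ and at most $\ell/4$ further variables. So $F_i$, as a matrix with rows indexed by $x_i$, has rank at most $S^{2k}2^{\ell/4}$.

Lemma 3 and Theorem 2 now give $S^{2k}2^{\ell/4}\ge2^{\ell/2}$. This proves part a).

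For part b), apply Lemma 9 with parameter 1 in place of $k$ to the $t$ underlying orders. Let $J_i$ consist of the $k$ copies of the segment obtained for the $i$-th order. Properties 1–3 remain true, and the same calculation applies. □

The proof never uses that the transition weights are probabilities. So it also bounds the total size of OBDD's in $t$ orders that feed into a threshold gate with unrestricted weights.

For read-once programs, the exponent in Theorem 8 is optimal up to a constant factor.

**Corollary 10.** *For $1\le t\le n$, the minimal size of a read-once program with at most $t$ orders that realizes $\mathrm{SIP}_n$ is $2^{\Theta(n/t+\log n)}$. The upper bound is achieved by a deterministic program.*

*Proof.* The lower bound follows from Theorem 8 with $k=1$, together with the trivial bound $S\ge2n$.

For the upper bound, we may round $t$ down to a power of 2. Read $h$ first, and write $h=h_0+s$, where $h_0$ is a multiple of $n/t$ and $0\le s<n/t$. Then read
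$$a_0,\ b_{h_0},\ a_1,\ b_{h_0+1},\ \dots,\ a_{n-1},\ b_{h_0+n-1}.$$
This uses $t$ orders. It suffices to remember $h$, the first $s$ bits of $b$ that were read, the last $s+1$ bits of $a$, and the current parity. The size is $O(n^24^{n/t})$. □

## 6 A Lower Bound for Programs with Input-Dependent Orders

With $t=n$, Corollary 10 gives a deterministic read-once program of polynomial size. It has many orders, but it uses only one on any given input. This suggests counting orders separately for each input. We call a read-once program *locally $t$-ordered* if, for every input $z$, the paths consistent with $z$ have at most $t$ different orders.

Probabilistic OBDD's and deterministic read-once programs are locally 1-ordered. So is every read-once program in which the next variable is determined by the answers received so far, however complicated this dependence is. A random choice among $t$ such programs is locally $t$-ordered.

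**Theorem 11.** *Every locally $t$-ordered read-once program that realizes $\mathrm{INV}_n$ has size at least $2^{n/(64t^3)-2}$.*

*Proof.* As in the classical bounds for deterministic read-once programs (see [23]), we cut the program after a short initial phase. Let $G$ have size $S$, and put
$$\ell:=\left\lfloor\frac n{16t^2}\right\rfloor,\qquad q:=4t.$$
If $\ell<2$, the claimed bound is less than 1. So assume $\ell\ge2$, that is, $n\ge32t^2$.

All paths to a node $v\in V_\ell$ read the same set $Q_v$ of $\ell$ variables. Indeed, this set is the complement of the set read on any continuation from $v$ to a sink. For an input $z$, define
$$\mathcal Q(z):=\{Q_v:v\in V_\ell\text{ is reached with positive probability on }z\}.$$
Let $I(z)$ be the union of the sets in $\mathcal Q(z)$. By assumption, $1\le|\mathcal Q(z)|\le t$.

We claim that $\mathcal Q(z')=\mathcal Q(z)$ whenever $z'$ agrees with $z$ on $I(z)$. A consistent path to a node before layer $\ell$ extends to a consistent path to layer $\ell$. So every such node reached on $z$ has its label in $I(z)$. By induction on the layers, $z$ and $z'$ induce the same distribution on each of $V_0,\dots,V_\ell$. This proves the claim.

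There are at most $S^t$ possible values of $\mathcal Q(z)$. Fix a most frequent value $\mathcal Q$. Let $I$ be the union of its members, and let $\kappa=|I|\le t\ell$. Write inputs as $z=(x,y)$, where $x$ consists of the variables in $I$. By the claim,
$$\{z:\mathcal Q(z)=\mathcal Q\}=A\times\{0,1\}^{n-\kappa}$$
for some $A\subseteq\{0,1\}^I$. Its size $N:=|A|$ satisfies
$$2^\kappa S^{-t}\le N\le2^\kappa.\tag{6}$$
Let $M$ be the matrix of $\mathrm{INV}_n$ on $A\times\{0,1\}^{n-\kappa}$. We estimate $d(M)$ from both sides.

For $v\in V_\ell$, let $p_v$ be the probability of reaching $v$, and let $e_v$ be the expected output when starting from $v$. For $x\in A$,
$$\varepsilon_G(x,y)=\sum_{v:\,Q_v\in\mathcal Q}p_v(x_{Q_v})\;e_v(x_{I\setminus Q_v},y).$$
The columns of the summand for $v$ lie in the span of the $2^{\kappa-\ell}$ vectors
$$x\mapsto p_v(x_{Q_v})\cdot\mathbf 1[x_{I\setminus Q_v}=c],\qquad c\in\{0,1\}^{I\setminus Q_v}.$$
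Therefore
$$d(M)\le S\,2^{\kappa-\ell}.\tag{7}$$

For the lower bound, let $E$ be a nonempty set of at most $q$ rows. We have $(2t+2)\kappa\le4t^2\ell\le n/4$. Lemma 5 and (6) give
$$2N^{q/2+1}|\beta(E)|\le24t\cdot2^{(2t+2)\kappa-n/2}\le24t\cdot2^{-n/4}\le24t\cdot2^{-8t^2}\le1.$$
So Theorem 4 applies. Since $N^{2/q}\le2^{\kappa/(2t)}\le2^{\ell/2}$, it yields
$$d(M)\ge\frac{2^\kappa S^{-t}\,2^{-\ell/2}}{8t}.\tag{8}$$

Comparing (7) and (8), we obtain $S^{t+1}\ge2^{\ell/2}/(8t)$. Finally, $(8t)^{1/(t+1)}<3$, $t+1\le2t$, and $\ell>n/(16t^2)-1$. Hence
$$S\ge\tfrac13\,2^{\ell/(4t)}\ge2^{n/(64t^3)-2}.\qquad\square$$

The proof only uses that at most $t$ different *sets* of variables can be read during the first $\ell$ steps on a given input. The order within these sets, and the order of all later queries, may depend freely on the random choices.

**Corollary 12.** *If a probabilistic read-once program of size $S$ realizes $\mathrm{INV}_n$, then it reads some single input in at least $\frac14\bigl(n/\log(4S)\bigr)^{1/3}$ different orders.*

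## A Proof of Lemma 5

We use Weil's bound for rational functions in the form given in [14], specialized to the projective line. Let $R$ be a rational function over $\mathbb F_{2^n}$ that has exactly $p\ge1$ poles on the projective line over the algebraic closure, all of them simple. (A function with a simple pole is not of the form $H^2+H$.) Then
$$\Bigl|\sum_y(-1)^{\operatorname{Tr}(R(y))}\Bigr|\le(2p-2)\,2^{n/2},\tag{9}$$
where $y$ ranges over the points of $\mathbb F_{2^n}\cup\{\infty\}$ that are not poles.

*Proof of Lemma 5.* The assignments to the column variables form an $\mathbb F_2$-subspace $W\subseteq\mathbb F_{2^n}$ of dimension $n-\kappa$. The rows correspond to distinct field elements $x$, and the entry in row $x$ and column $y$ is $\mathrm{INV}_n(x+y)$. Put $e=|E|$. For $c\in\mathbb F_{2^n}$, let
$$T(c):=\sum_{y\in\mathbb F_{2^n}}(-1)^{\operatorname{Tr}(cy)}\prod_{x\in E}\mathrm{INV}_n(x+y).$$
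For $y\notin E$, the summand equals $(-1)^{\operatorname{Tr}(R(y))}$, where
$$R(y)=cy+\sum_{x\in E}\frac1{y+x}.$$

If $c\ne0$, then $R$ has $e+1$ simple poles, including $\infty$. If $c=0$, it has $e$ simple poles, and the point $\infty$ contributes one summand to (9). In both cases, the sum over $y\in\mathbb F_{2^n}\setminus E$ has absolute value at most $2e\,2^{n/2}$. The points $y\in E$ contribute at most $e$. Hence $|T(c)|\le3e\,2^{n/2}$ for all $c$.

The indicator function of $W$ is the average of the characters $y\mapsto(-1)^{\operatorname{Tr}(cy)}$ over $c\in W^\perp$, where $W^\perp$ is taken with respect to the trace form. Therefore
$$|\beta(E)|=\frac1{|W|}\Bigl|\mathbb E_{c\in W^\perp}T(c)\Bigr|\le3e\,2^{\kappa-n/2}.\qquad\square$$
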